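# The Worst-Case Value of Large Search Subspaces in Deterministic Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods which minimize a convex function of $n$ variables by examining it on a sequence of affine subspaces of dimension $M$. Each step reveals the function and its full gradient at every point of the chosen subspace. The classical argument shows that the rate $1/N^2$ is optimal for the first $n/M$ steps, up to a constant factor. After that many steps any quadratic problem can be solved exactly.

We prove that for general smooth convex functions the rate $1/N^2$ stays optimal much longer. For $M\le cn/\log n$ it is optimal up to about $\min\{n,\ n^2/M^2+n/\sqrt M\}$ steps, ignoring logarithms. The same holds for the classical Lipschitz and Hölder rates. We also give a deterministic method, with no restriction on arithmetic cost, which reaches high accuracy in about $\sqrt n\,(n/M)^{9/2}$ steps.

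For polynomially small accuracy, these results determine the deterministic complexity up to logarithmic factors in two ranges. Subspaces of dimension at most $\sqrt n$ are no better than single gradients. Subspaces of dimension $n/\log^b n$, $b>1$, start to help after about $\sqrt n$ steps.

## 1 Introduction

Our subject is the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

The function $f$ is convex and differentiable, has a minimizer $x^*$ with $\|x^*\|\le R$, and satisfies

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu \tag{2}$$

for a given $\nu\in[0,1]$. We call this class $\mathcal F_\nu(L,R)$. The smooth case is $\nu=1$, and $\nu=0$ corresponds to Lipschitz functions.

The Sequential Subspace Optimization (SESOP) method of Narkiss and Zibulevsky [8] builds on Nemirovski's orth-method [9]. It minimizes $f$ over a small subspace at each step and, for $\nu=1$, has error $O(LR^2/N^2)$ after $N$ steps. Its authors observed that in many applications the work inside a subspace is almost free once the subspace is set up. They therefore proposed larger subspaces, and described the choice of the dimension $M$ as a trade-off against the number of steps. We ask how many steps a large $M$ can save in the worst case.

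We allow the most generous use of a subspace. At step $t$, an *$M$-dimensional subspace method* chooses an affine subspace $S_t$ of dimension at most $M$ and receives $f(x)$ and $\nabla f(x)\in\mathbb R^n$ for all $x\in S_t$. Its choices and its final output $\hat x$ are arbitrary deterministic functions of the information received. The method knows $\nu$, $L$ and $R$. This model includes SESOP with any stored steps and gradients, exact block minimization, and $M$ parallel gradient evaluations.

### 1.1 Known bounds

Put $Q=LR^{1+\nu}/\epsilon$. With one gradient per step, accuracy $\epsilon$ can be reached in $O(Q^{2/(1+3\nu)})$ steps [11], or in $O(n\log Q)$ steps by the center of gravity method. The smaller of these bounds is optimal up to a logarithm [12], [5].

Nemirovski extended the classical lower bounds to queries on affine manifolds of fixed dimension (see the account in [7, Section 2]). The standard resisting oracle keeps future gradients orthogonal to everything examined so far, so it lasts for about $n/M$ steps. Quadratic examples cannot last longer, since $\lceil n/M\rceil$ subspaces reveal the whole Hessian. Kuruzov, Dorofeev and Gasnikov [7] prove lower bounds for subspaces built from prescribed windows and sums of gradients and steps, which is a narrower class of methods.

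The closest constructions come from parallel optimization. Nemirovski [10] and Bubeck, Jiang, Lee, Li and Sidford [2] bound methods which query polynomially many points per round. The latter use a convex *wall* to hide future gradients, and show that the rate $1/\sqrt N$ for Lipschitz functions is optimal for about $\sqrt n$ rounds. These proofs need each queried point to be almost uncorrelated with the hidden directions. A large subspace contains points which are strongly correlated with a typical direction.

### 1.2 What large subspaces can and cannot do

Throughout, $c$ and $C$ denote positive absolute constants, and $n$ exceeds an absolute constant. Define

$$N_*(n,M)=\min\Big\{n,\ \frac{n^2}{M^2}+\frac n{\sqrt M}\Big\}\ \ge\ \sqrt n. \tag{3}$$

Theorem 1 states that for $M\le cn/\log n$ and $N\le cN_*/\log^3n$, every deterministic subspace method has worst-case error at least

$$cLR^{1+\nu}N^{-(1+3\nu)/2}.$$

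In this range, SESOP with three directions is optimal on smooth problems up to a constant factor, even against methods which see the function on subspaces of dimension $cn/\log n$.

Theorem 2 states that $C\sqrt n\,(n/M)^{9/2}\log^6(nQ)$ steps suffice. So for nearly proportional $M$, the range of Theorem 1 cannot be extended by more than logarithmic factors.

For $C\le Q\le n^{O(1)}$, the two theorems and the classical methods give the following optimal numbers of steps, up to powers of $\log n$.

| Subspace dimension | Deterministic complexity |
|---|---|
| $1\le M\le\sqrt n$ | $\min\{Q^{2/(1+3\nu)},\ n\}$ |
| $n/\log^b n\le M\le cn/\log n$, with $b>1$ fixed | $\min\{Q^{2/(1+3\nu)},\ \sqrt n\}$ |

The main idea of the lower bound is to replace orthogonality by Gaussian measure. The adversary keeps a convex set of slopes which are still available for future use. An orthogonality constraint would remove $M$ dimensions from this set at each step. Our constraint removes only $O(n^{-2})$ of its Gaussian measure.

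Section 2 contains the lower bound and Section 3 the method. Section 4 discusses consequences and the remaining gaps. Appendix A states the results from convex geometry which we use.

## 2 A resisting oracle for subspace methods

We write $\xi$ for a standard Gaussian vector and $\gamma$ for the standard Gaussian measure on the relevant subspace. We often use Gaussian concentration: a 1-Lipschitz function of $\xi$ exceeds its mean by $s$, or falls below it by $s$, with probability at most $e^{-s^2/2}$ each.

Fix a method with $N$ steps, and treat its output as one more subspace $S_{N+1}=\{\hat x\}$. Put

$$k=N+1,\qquad m=M+1,\qquad \rho=10\sqrt{m\log n},\qquad j=\Big\lfloor\frac{n}{10^4\log n}\Big\rfloor .$$

In this section $M\le cn/\log n$ and $N\le cN_*/\log^3 n$, with $c$ small enough. In particular $\rho\le\sqrt n/400$ and $k\le j$.

### 2.1 Construction of the available slopes

We first round the subspaces. By the usual volume argument, the orthogonal projectors of rank $m$ have a $1/(2n^2)$-net in operator norm with at most $(6n^2)^{n^2}$ elements. Given $S_t$, choose a projector $P_t$ from this net such that

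$$\|x-P_tx\|\le \frac{\|x\|}{2n^2}\qquad\forall x\in S_t. \tag{4}$$

Let $T_t$ be its range.

The adversary will choose one vector $v_t$ at each step. Write $s_t=v_1+\dots+v_t$ and $s_0=0$. Starting from $K_0=\mathbb R^n$, define the following sets.

1. **Slab.** Let
$$K'_t=\{h\in K_{t-1}:\ |\langle h,s_{t-1}\rangle|\le3\sqrt{\log n}\,\|s_{t-1}\|\}.$$
2. **Fibers.** For $a\in T_t$ let $F_t(a)=\{h\in K_t':P_th=a\}$.
3. **Base.** With $\gamma$ taken on $T_t^\perp$, let
$$B_t=\{a\in T_t:\ \|a\|\le\sqrt m+2\sqrt{\log n},\ \ \gamma(F_t(a)-a)\ge n^{-2}\}.$$
4. **Available slopes.** Let
$$K_t=\{h\in K_t':\ P_th\in(1-n^{-3})B_t\}.$$
5. **Net.** Let $V_t\subset B_t$ be a set with
$$|V_t|\le n^{4m},\qquad (1-n^{-3})B_t\subset\operatorname{conv}V_t. \tag{5}$$

Proposition 1 below shows that $V_t$ exists.

### 2.2 Adversary summary

The adversary has a dictionary of $n^7$ vectors in $\mathbb R^n$, called atoms, which is fixed in Proposition 3. It keeps a pool of atoms, initially the whole dictionary. On receiving $S_t$ it proceeds as follows.

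1. Build the sets of Subsection 2.1.
2. Take a suitable atom $u$ out of the pool. Then toss a fair coin to set $v_t=u$ or $v_t=-u$.
3. Discard some further atoms. For every $a\in V_t$ choose $e_t(a)$ such that
$$v_t+e_t(a)\in F_t(a),\qquad \|e_t(a)\|\le20\rho,\qquad |\langle u',e_t(a)\rangle|\le C\sqrt m\log n \tag{6}$$
for all atoms $u'$ left in the pool.
4. Define
$$H_t(x)=\frac1{3\sqrt n}\max_{a\in V_t}\langle v_t+e_t(a),x\rangle,\qquad \varphi_t(x)=H_t(x)+(k+1-t)\Big(1+\frac{\|x\|}{n^2}\Big),$$
$$f_t(x)=\min_y\Big\{\max\{-k,\varphi_1(y),\dots,\varphi_t(y)\}+5\|x-y\|^2\Big\}. \tag{7}$$
5. Answer with the values and gradients of $f_t$ on $S_t$.

**Notes:**

1. The maximum of pieces with decreasing offsets is Nemirovski's [10], and its local smoothing follows [5]. Here each piece has up to $n^{4m}$ slopes and acts as a wall for all later pieces.
2. The fact that a Gaussian vector lies near a convex set of large measure is used as in Rothvoss's work on discrepancy [14]. The block decomposition in Proposition 3 is standard in sparse recovery [3].

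### 2.3 Complexity analysis

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, $\nu\in[0,1]$, $L,R>0$, and*

$$1\le M\le \frac{cn}{\log n},\qquad 1\le N\le \frac{cN_*(n,M)}{\log^3n}.$$

*For every deterministic $M$-dimensional subspace method with $N$ steps there is $f\in\mathcal F_\nu(L,R)$ such that*

$$f(\hat x)-f(x^*)\ge\frac{cLR^{1+\nu}}{N^{(1+3\nu)/2}}. \tag{8}$$

**Proof of Theorem 1** Three propositions show that the adversary can carry out its steps. A fourth gives a common descent direction for all pieces. We then complete the proof.

**Proposition 1** *For any projectors $P_t$ and vectors $v_t$, the sets $K_t$, $t\le k$, are closed, convex and symmetric, and $\gamma(K_t)\ge1-4t/n^2$. Nets satisfying (5) exist. Moreover,*

$$\mathbb E\operatorname{dist}(\xi,F_t(a))\le\rho\qquad\forall a\in B_t. \tag{9}$$

**Proof of proposition** We use induction on $t$. The function $a\mapsto\gamma(F_t(a)-a)$ is even. It is log-concave by Prékopa's theorem and upper semicontinuous by Fatou's lemma. Thus $B_t$ is compact, convex and symmetric.

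Passing from $K_{t-1}$ to $K_t$ causes four losses of measure, each at most $n^{-2}$:

- the slab, by the Gaussian tail bound;
- the bound on $\|a\|$, by concentration;
- the fibers of measure less than $n^{-2}$, by Fubini's theorem;
- the contraction of $B_t$, since $\gamma((1-\eta)B_t)\ge(1-\eta)^m\gamma(B_t)$ for $\eta=n^{-3}$.

In particular $B_t$ has nonempty interior in $T_t$. In the norm with unit ball $B_t$, take an $\eta$-net $V_t\subset B_t$ of size at most $(3/\eta)^m\le n^{4m}$. We choose it greedily from a fixed countable dense subset of $T_t$, so that the choice is measurable. Since $B_t\subset V_t+\eta B_t$, comparison of support functions gives (5).

For $a\in B_t$, the distance from $\xi-P_t\xi$ to $F_t(a)-a$ vanishes with probability at least $n^{-2}$. By concentration its mean is at most $2\sqrt{\log n}$. Also $\mathbb E\|P_t\xi-a\|\le2\sqrt m+2\sqrt{\log n}$. Adding the two bounds gives (9). ■

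For a closed convex set $F$, put

$$E(F,v)=\{e:\ v+e\in F,\ \|e\|\le20\rho\}.$$

Say that a vector $w$ *blocks* $E(F,v)$ if $\langle w,e\rangle>0$ for all $e\in E(F,v)$. Call $v$ *admissible* for $F$ if a standard Gaussian $w$ blocks $E(F,v)$ with probability at most $e^{-n/200}$.

**Proposition 2** *If $\mathbb E\operatorname{dist}(\xi,F)\le\rho$, then a standard Gaussian $v$ is admissible for $F$ with probability at least $1-2e^{-\rho^2/2}$.*

**Proof of proposition** Let $\theta=8\rho/\sqrt n$. For independent standard Gaussians $v,w$, put

$$D(v,w)=\operatorname{dist}\big(\sqrt{1-\theta^2}\,v-\theta w,\ F\big).$$

The function $v\mapsto\mathbb E_wD(v,w)$ is 1-Lipschitz and has mean at most $\rho$. Hence, with the stated probability, $\mathbb E_wD(v,w)\le2\rho$ and $\|v\|\le2\sqrt n$. Fix such a $v$.

Since $D$ is $\theta$-Lipschitz in $w$, it exceeds $3\rho$ with probability at most $e^{-n/128}$. Thus, outside an event of probability $e^{-n/200}$, we have $D\le3\rho$ and $\sqrt n/2\le\|w\|\le2\sqrt n$. In that case $F$ contains a point $v+e$ with

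$$\|e+\theta w\|\le3\rho+\theta^2\|v\|\le4\rho.$$

As $4\rho\le\theta\|w\|\le16\rho$, we get $\langle w,e\rangle\le0$ and $\|e\|\le20\rho$. ■

For a set $J$ of atoms, let $U_J$ be the matrix with these atoms as columns.

**Proposition 3** *There is a dictionary such that*

$$\|u\|^2\ge0.9n,\qquad |\langle u,u'\rangle|\le C\sqrt{n\log n},\qquad \|U_J\|\le2\sqrt n \tag{10}$$

*for all distinct atoms $u,u'$ and all $|J|\le j$, and such that steps 2 and 3 can be carried out for every sequence of subspaces and coin tosses.*

**Proof of proposition** Take $n^7$ independent standard Gaussian atoms. Then (10) holds with probability tending to one. For its last part, the failure probability is at most $n^{7j}e^{-n/8}$.

The method's subspaces may depend on the dictionary, so we treat all possible histories at once. A *history* is a list of rounded projectors, distinct atom indices and signs, in the order of play. There are at most $e^{n^4}$ histories. Fix one, and condition on the atoms it names. The fibers and nets are then fixed, and the other atoms are still independent Gaussians. We test these other atoms in one of two ways.

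*The history ends with $P_t$.* An atom $u$ fails if $u$ or $-u$ is not admissible for some $F_t(a)$, $a\in V_t$. By Propositions 1 and 2, the probability of failure is at most

$$4n^{4m}n^{-50m}\le n^{-8}.$$

*The history ends with the choice of $v_t$, and $v_t$ is admissible for all these fibers.* Fix an $n^{-2}$-net of the unit sphere of $\mathbb R^j$. A set $J$ of $j$ atoms fails if $U_Jy$ blocks $E(F_t(a),v_t)$ for some $a\in V_t$ and some $y$ in this net. Each $U_Jy$ is standard Gaussian, so the probability of failure is at most

$$n^{4m}(3n^2)^je^{-n/200}\le n^{-8j}.$$

Let $r\in\{1,j\}$ be the size of the tested sets. The probability that there are $n^4$ disjoint failing sets is at most

$$(n^{7r}n^{-8r})^{n^4}\le n^{-n^4}.$$

By a union bound, we can fix a dictionary which satisfies (10) and for which no history has $n^4$ disjoint failing sets.

In step 2 the adversary takes an atom which does not fail. In step 3 it discards a maximal disjoint family of failing $j$-sets, so that no failing set remains in the pool. At most $n^5$ atoms are lost per step. The pool therefore always has more than $n^4+j$ atoms.

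It remains to find $e_t(a)$. The set $E=E(F_t(a),v_t)$ is compact, convex and nonempty. Let $U$ be the matrix of the remaining atoms, and let $\|y\|_1\le1$. Sort the coordinates of $y$ by decreasing magnitude and split it into blocks $y^{(1)},y^{(2)},\dots$ of size $j$. Then $\|y^{(b)}\|\le\|y^{(b-1)}\|_1/\sqrt j$, so

$$\sum_{b\ge2}\|y^{(b)}\|\le j^{-1/2}.$$

Approximate the direction of $y^{(1)}$ by a point of the net. The corresponding combination of atoms does not block $E$. Using (10) and $\|e\|\le20\rho$ for the remaining terms, we get

$$\min_{e\in E}\langle Uy,e\rangle\le40\rho\sqrt n\,(n^{-2}+j^{-1/2})\le C\sqrt m\log n .$$

By the minimax theorem, a single $e\in E$ satisfies $\|U^Te\|_\infty\le C\sqrt m\log n$. This is (6). ■

**Proposition 4** *For some outcome of the coin tosses,*

$$\langle v_t+e_t(a),\,s_k\rangle\ge n/2\qquad\forall t\le k,\ a\in V_t. \tag{11}$$

**Proof of proposition** Write $e=e_t(a)$. We have $\|v_t\|^2\ge0.9n$, and it suffices to bound each of the other four terms by $n/10$.

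First, $|\langle e,v_t\rangle|\le40\rho\sqrt n\le n/10$. Second, (10) gives $\|s_{t-1}\|\le2\sqrt{nk}$, so the slab gives

$$|\langle v_t+e,s_{t-1}\rangle|\le6\sqrt{nk\log n}\le n/10.$$

The last two terms involve $s_k-s_t$. Each later atom is selected before its sign is tossed, so both terms are martingale sums. Their increments are bounded by (10) and (6). Apply Azuma's inequality and a union bound over the at most $kn^{4m}$ pairs $(t,a)$. With positive probability, all pairs satisfy

$$|\langle v_t,s_k-s_t\rangle|\le C\sqrt{nk}\,\log n,$$

$$|\langle e,s_k-s_t\rangle|\le C\sqrt m\,\log n\cdot\min\{k,\ \sqrt{km\log n}\}.$$

The entry $k$ in the minimum comes from the triangle inequality.

The first bound is at most $n/10$ if $k\le cn/\log^2n$. The second is at most $n/10$ if

$$k\le \frac{cn}{\sqrt m\log n}\qquad\text{or}\qquad k\le \frac{cn^2}{m^2\log^3n}.$$

Our assumption on $N$ ensures both bounds. ■

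We now complete the proof. Fix coin tosses as in Proposition 4, and let $f=f_k$. By (6) and (10), each $H_t$ is 1-Lipschitz, so each $\varphi_t$ is 2-Lipschitz.

*The answers are consistent with $f$.* Let $l>t$. Every vector $v_l+e_l(a)$ belongs to $K_t$, so its projection on $T_t$ lies in $\operatorname{conv}V_t$. The vectors $v_t+e_t(a)$ project exactly onto $V_t$. Also $0\in\operatorname{conv}V_t$. Therefore

$$H_l\le H_t\quad\text{and}\quad H_t\ge0\qquad\text{on }T_t. \tag{12}$$

By (4), $H_l(x)\le H_t(x)+\|x\|/n^2$ on $S_t$, and hence $\varphi_l\le\varphi_t-1$ there. It follows that $\varphi_l\le\varphi_t$ within distance $1/4$ of $S_t$.

The minimum in (7) is attained within distance $1/5$ of $x$. Thus $f=f_t$ within distance $1/20$ of $S_t$, and all answers given were answers for $f$.

*The output is inaccurate.* By (4) and (12), $\varphi_k(\hat x)\ge1$. The smoothing in (7) lowers values by at most $1/5$, so $f(\hat x)\ge0$.

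Put $R_0=48k^{3/2}\le n^2$ and $x^*=-R_0s_k/\|s_k\|$. From (11) and $\|s_k\|\le2\sqrt{nk}$ we obtain

$$H_t(x^*)\le-\frac{R_0}{12\sqrt k}=-4k,\qquad \varphi_t(x^*)\le-2k.$$

Hence $x^*$ is a minimizer, $f(x^*)=-k$, and the error is at least $k$.

*The function is in the class.* It is the Moreau envelope of a convex 2-Lipschitz function, and

$$\|\nabla f(x)-\nabla f(y)\|\le\min\{4,\,10\|x-y\|\}\le10\|x-y\|^\nu.$$

So $f\in\mathcal F_\nu(10,R_0)$, and $k/(10R_0^{1+\nu})\ge cN^{-(1+3\nu)/2}$. Scaling the argument and the values turns a method for $\mathcal F_\nu(L,R)$ into a method for this class. This proves Theorem 1. ■

## 3 A method for nearly proportional subspaces

The method keeps an outer set containing the solution and an inner set on which $f$ is known to be small. In the center of gravity method, one gradient is guaranteed to remove a constant fraction of the outer volume. Here one subspace either divides that volume by $e^p$, with $p$ about $\sqrt n$ for nearly proportional $M$, or supplies a better inner set.

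Normalize $L=R=1$, and let $\epsilon\le1/2$. Assume for now that $f(x^*)\le0$, and look for a point with $f\le5\epsilon$. Let $B$ be the Euclidean unit ball. Put $\Lambda=\log(n/\epsilon)$ and

$$d=\lfloor M/4\rfloor,\quad \delta=\frac d{C_1n\Lambda},\quad A=C_2\Big(\frac nd\Big)^3\Lambda^{5/2},\quad \sigma=C_3\frac ndA\Lambda,\quad p=\frac{\sqrt d}{C_4\sigma}. \tag{13}$$

The absolute constants $C_1,\dots,C_4$ are chosen sufficiently large, in this order. We assume $d\ge1$ and $p\ge1$. Note that $p\le d$.

### 3.1 Construction of the subspace

The state consists of a level $u$, a convex body $\Omega$, a point $y$, a symmetric convex body $Z$, and a positive definite matrix $\Theta$. They satisfy

$$x^*+\epsilon B\subset\Omega\subset2B,\qquad Z\subset B,\qquad f\le u\ \text{ on }y+Z,\qquad \Pr(\Theta^{1/2}\xi\in Z)\ge\tfrac12. \tag{14}$$

Let $z$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\Omega$. Let $\Gamma$ be the matrix given by fact (A1) of the Appendix for $\Omega-\Omega$. In coordinates where $\Theta=I$, define three subspaces.

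1. **Thin directions of the inner set.** By (A3), choose $W_0$ of dimension $d$ such that $Z+W_0$ contains the ball of radius $c\sqrt d$.
2. **Directions of large variance.** Let $W_1$ be spanned by the $2d$ leading eigenvectors of $\Sigma$.
3. **Directions for widening.** Let $W_2$ be spanned by the $d$ leading eigenvectors of $\Gamma$. Let $\tau^2$ be the $d$-th largest eigenvalue of $\Gamma$.

Put $W=W_0+W_1+W_2$ and $S=(z+y)/2+W$. Then $\dim S\le M$.

### 3.2 Algorithm summary

1. Initialize $u=4$, $\Omega=2B$, $y=0$, $Z=B$, $\Theta=I/(4n)$.
2. If $u\le5\epsilon$, return $y$. Otherwise query $S$, and form
$$f_S(x)=\sup_{s\in S}\{f(s)+\langle\nabla f(s),x-s\rangle\},\qquad \Omega'=\{x\in\Omega:f_S(x)\le\epsilon\}.$$
3. **Cut.** If $\operatorname{vol}\Omega'\le e^{-p}\operatorname{vol}\Omega$, set $\Omega\leftarrow\Omega'$.
4. **Descent.** If there is no cut and $\tau<A$, take $y'\in S$ with $f(y')\le0.6u$. Set
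$$y\leftarrow(y+y')/2,\qquad Z\leftarrow Z/2,\qquad\Theta\leftarrow\Theta/4,\qquad u\leftarrow0.8u.$$
5. **Widening.** If there is no cut and $\tau\ge A$, take $y_1,Z_1,\Theta_1$ from Proposition 7. Set
$$y\leftarrow(1-\delta)y+\delta y_1,\qquad Z\leftarrow(1-\delta)Z+\delta Z_1,\qquad\Theta\leftarrow(1-\delta)^2\Theta+\delta^2\Theta_1.$$
6. Go to step 2.

All choices concern known objects and are made by a fixed rule. Gaussian vectors appear only in integrals, so the method is deterministic. We count queried subspaces and make no claim about arithmetic cost.

### 3.3 Complexity analysis

**Theorem 2** *Let $1\le M\le n$, $\nu\in[0,1]$ and $Q=LR^{1+\nu}/\epsilon\ge2$. There is a deterministic $M$-dimensional subspace method which reaches accuracy $\epsilon$ on every $f\in\mathcal F_\nu(L,R)$ in at most*

$$C\sqrt n\,\Big(\frac nM\Big)^{9/2}\log^6(nQ) \tag{15}$$

*steps.*

**Proof of Theorem 2** We analyze one iteration in three propositions and then count the iterations. In the propositions we assume that (14) holds and that at most $1/(4\delta)$ widenings have occurred. Both assumptions are verified by induction at the end.

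**Proposition 5** *In coordinates where $\Theta=I$, the $2d$-th largest eigenvalue of $\Sigma$ is at most $\sigma^2$.*

**Proof of proposition** Let $\Omega_0,\Gamma_0,\Theta_0$ be the data just before the last descent. If there has been no descent, use the initial data with $\Gamma_0=16I/n$. In either case, the $d$-th eigenvalue of $\Gamma_0$ relative to $\Theta_0$ is less than $A^2$. Moreover,

$$\Omega\subset\Omega_0,\qquad \Theta\succeq\tfrac14\big(\tfrac34\big)^2\Theta_0\succeq\Theta_0/8 .$$

Work in coordinates where $\Theta_0=I$, and let $\sigma_0^2$ be the $2d$-th eigenvalue of $\Sigma$. By counting dimensions, there is a $d$-dimensional subspace on which, as quadratic forms, $\Sigma\ge\sigma_0^2$ and $\Gamma_0\le A^2$. Let $\Pi$ be the orthogonal projector onto it.

The projection of the uniform distribution on $\Omega$ is log-concave. Applying (A4) and then (A2), we get

$$c\sigma_0\le(\operatorname{vol}_d\Pi\Omega)^{1/d}\le\frac Cd\,\mathbb E\max_{x\in\Omega_0-\Omega_0}\langle\Gamma_0^{1/2}\Pi\xi,\ \Gamma_0^{-1/2}x\rangle\le\frac{CAn\log n}d .$$

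The last inequality follows from (A1) and Jensen's inequality, because $\Gamma_0^{1/2}\Pi\xi$ has covariance at most $A^2I$. Passing from $\Theta_0$ to $\Theta$ multiplies the eigenvalues by at most 8. ■

**Proposition 6** *Suppose there is no cut, and let $z'$ be the centroid of $\Omega'$. Then there is $e\in Z$ such that, for all $x\in\Omega'\cap(z'+W)$,*

$$\frac{x+y+e}2\in S,\qquad f\Big(\frac{x+y+e}2\Big)\le0.6u. \tag{16}$$

**Proof of proposition** Let $X$ be uniform on $\Omega$ and let $w$ be a unit vector. By Jensen's inequality on $\Omega'$ and (A7),

$$\exp\big(c\langle w,\Sigma^{-1/2}(z'-z)\rangle\big)\le e^p\,\mathbb E\exp\big(c\langle w,\Sigma^{-1/2}(X-z)\rangle\big)\le2e^p.$$

Thus $\|\Sigma^{-1/2}(z'-z)\|\le Cp$. By Proposition 5, in coordinates where $\Theta=I$, the component of $z-z'$ orthogonal to $W_1$ has norm at most $Cp\sigma=C\sqrt d/C_4$. It therefore lies in $Z+W_0$. Hence $z-z'\in e+W$ for some $e\in Z$, which gives the inclusion in (16).

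The function $f_S$ is convex, is at most $f$, and equals $f$ on $S$. Consequently

$$f\Big(\frac{x+y+e}2\Big)=f_S\Big(\frac{x+y+e}2\Big)\le\frac{f_S(x)+f(y+e)}2\le\frac{\epsilon+u}2\le0.6u.\qquad■$$

In particular, the point $y'$ needed for a descent exists.

**Proposition 7** *Suppose there is no cut and $\tau\ge A$. Then the method can find a point $y_1$, a symmetric convex set $Z_1\subset B\cap W_2$ and a covariance matrix $\Theta_1$ such that*

$$f\le u\ \text{ on }y_1+Z_1,\qquad\Pr(\Theta_1^{1/2}\xi\notin Z_1)\le\delta,$$

*and the widening increases $\log\det\Theta$ by at least $d$.*

**Proof of proposition** Measure volumes in coordinates where $\Theta=I$. Since $W_2$ is invariant under $\Gamma$, Jensen's inequality shows that the projection of $\Gamma^{1/2}\xi$ on $W_2$ has mean at most 1 in the norm of $\Omega-\Omega$. So it lies in $2(\Omega-\Omega)$ with probability at least $1/2$. Its density is at most $\tau^{-d}$, which gives

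$$\operatorname{vol}_d\big((\Omega-\Omega)\cap W_2\big)^{1/d}\ge c\tau.$$

Let $Y=\Omega'\cap(z'+W_2)$, and let $\Pi$ project onto $W_2^\perp$. The three inequalities in (A5) give

$$\operatorname{vol}_dY\ge\frac{\operatorname{vol}\Omega'}{\operatorname{vol}_{n-d}\Pi\Omega}\ge e^{-p}\binom nd^{-1}\max_x\operatorname{vol}_d\big(\Omega\cap(x+W_2)\big)\ge\Big(\frac{cd^2\tau}{n^2}\Big)^d.$$

By (16), $f\le u$ on $(Y+y+e)/2$. By (A6) this set contains a set $y_1+Z_1$, with $Z_1$ symmetric and convex and $\operatorname{vol}_dZ_1\ge4^{-d}\operatorname{vol}_dY$. Since $Y\subset2B$, we have $Z_1\subset B$.

Apply (A1) to $Z_1$ inside $W_2$, and divide the resulting covariance by $C\log(1/\delta)$. By (A7), this gives a matrix $\Theta_1$ with the required probability bound. By (A1) and (A2),

$$({\det}_{W_2}\Theta_1)^{1/(2d)}\ge\frac{c\,(\operatorname{vol}_dZ_1)^{1/d}}{\Lambda^{3/2}}\ge\frac{c\,d^2A}{n^2\Lambda^{3/2}}.$$

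The increase of $\log\det\Theta$ is therefore at least

$$-4\delta n+2d\log\frac{c\,\delta d^2A}{n^2\Lambda^{3/2}}\ \ge\ -d+2d\log\frac{cC_2}{C_1}\ \ge\ d.\qquad■$$

We now complete the proof. The initial state satisfies (14), with probability at least $3/4$ in the last condition. Cuts keep the ball $x^*+\epsilon B$, because $f_S\le f\le\epsilon$ there. The other two updates preserve the conditions on $y$ and $Z$ by convexity. A descent does not change the probability in (14), and a widening lowers it by at most $\delta$. So (14) holds as long as there have been at most $1/(4\delta)$ widenings.

There are at most $C\Lambda$ descents, and each lowers $\log\det\Theta$ by $n\log4$. By (14), $\Theta\preceq3I$ in the original coordinates. Proposition 7 then bounds the number of widenings by $Cn\Lambda/d$, with $C$ independent of $C_1$. For large $C_1$ this is less than $1/(8\delta)$, which closes the induction.

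The number of cuts is at most $n\log(2/\epsilon)/p$. By (13), the total number of iterations is at most

$$C\sqrt n\,(n/M)^{9/2}\Lambda^{9/2}. \tag{17}$$

To remove the assumption $f(x^*)\le0$, note that $f(x^*)\in[f(0)-1,f(0)]$. For a trial value $\ell$ in this interval, run the algorithm on $f-\ell$ with the budget (17), and check the output. Declare failure if a step is undefined or no point with $f\le\ell+5\epsilon$ is found. Failure implies $f(x^*)>\ell$. Bisection with $O(\Lambda)$ trials gives accuracy $6\epsilon$, and replacing $\epsilon$ by $\epsilon/6$ yields (15).

Finally, if $d<1$ or $p<1$, the bound (15) is at least $cn\Lambda$, and the center of gravity method suffices. This proves Theorem 2. ■

## 4 Conclusions

For deterministic methods and $M\le cn/\log n$, a larger search subspace does not improve the classical worst-case rates during the first $cN_*/\log^3n$ steps. The hard function agrees with $f_t$ on a neighborhood of $S_t$. The lower bound therefore also covers methods which use other local information at points of the subspace, such as a preconditioner built from second derivatives.

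Determinism is essential, at least for $\nu=0$. Randomized smoothing [4] with $M$ gradients per step has expected error $O(LR(n^{1/4}/N+1/\sqrt{NM}))$. For $M=\lfloor\sqrt n\rfloor$ and $\epsilon=LR/\sqrt n$ it needs $O(n^{3/4})$ steps. By Theorem 1, every deterministic method needs at least $cn/\log^3n$ steps.

Some questions remain open. For $M=n^a$ with $1/2<a<1$, our bounds match while $Q^{2/(1+3\nu)}$ is at most about $N_*$, but leave a polynomial gap at higher accuracy. Theorem 1 does not cover $M$ above $cn/\log n$. It also does not cover methods which are given an explicit formula for $f$.

## Appendix

## A Results from convex geometry

Facts (A1)–(A3) and (A7) are classical and can be found in [1]. For a symmetric convex body $K$, the norm with unit ball $K$ is denoted by $\|\cdot\|_K$.

**(A1) The $\ell$-position** (Lewis, Figiel and Tomczak-Jaegermann, Pisier). Every symmetric convex body $K\subset\mathbb R^r$ admits a positive definite $\Gamma$ with

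$$\mathbb E\|\Gamma^{1/2}\xi\|_K\le1,\qquad\mathbb E\max_{x\in K}\langle\xi,\Gamma^{-1/2}x\rangle\le Cr\log(r+1).$$

**(A2) Urysohn's inequality.** For a convex body $K\subset\mathbb R^r$,

$$(\operatorname{vol}K)^{1/r}\le\frac Cr\,\mathbb E\max_{x\in K}\langle\xi,x\rangle.$$

**(A3) The low $M^*$ estimate, in dual form** (Pajor and Tomczak-Jaegermann). Let $Z\subset\mathbb R^n$ be a symmetric convex body with $\gamma(Z)\ge1/2$, and let $1\le d<n$. Then some $d$-dimensional subspace $W$ satisfies $c\sqrt d\,B\subset Z+W$.

**(A4) The slicing theorem** [6]. A log-concave probability density on $\mathbb R^r$ with covariance $\Sigma$ is everywhere at most $C^r(\det\Sigma)^{-1/2}$.

**(A5) Sections and projections.** Let $K\subset\mathbb R^n$ be a convex body with centroid $z$. Let $W$ be a subspace of dimension $d$, let $\Pi$ project onto $W^\perp$, and put $\mu=\max_x\operatorname{vol}_d(K\cap(x+W))$. The inequalities of Spingarn [16], Rogers and Shephard [13], and Rudelson [15] state, respectively, that

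$$\operatorname{vol}_d(K\cap(z+W))\ge\frac{\operatorname{vol}K}{\operatorname{vol}_{n-d}\Pi K}\ge\binom nd^{-1}\mu,\qquad\operatorname{vol}_d((K-K)\cap W)\le\Big(\frac{Cn}d\Big)^d\mu.$$

**(A6) Symmetric subsets** [17]. A convex body $K\subset\mathbb R^r$ contains a translate of a symmetric convex body of volume at least $2^{-r}\operatorname{vol}K$.

**(A7) Tails.** A real log-concave variable $X$ with mean 0 and variance 1 satisfies $\mathbb Ee^{cX}\le2$. For any norm, any centered Gaussian vector $G$ and any $s\ge2$, we have $\Pr(\|G\|>s\,\mathbb E\|G\|)\le e^{-cs^2}$.
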